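# How Large Must a Validation Sample Be? The Dimension Threshold for Single-Index Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much validation data is needed to check and to estimate a single-index errors-in-variables model when the dimension $p$ grows and no sparsity is assumed. Let $n$ and $N$ be the primary and validation sample sizes, and let $\nu$ be the root mean square noise-to-signal ratio of the covariates. The answer is governed by
$$M=N+\frac{nN}{(1+\nu)^2N+\nu^2n}.$$
If $\lim M/p>1$, a coefficient can be estimated, and a wrong link detected, at the parametric rate. This can happen with $N$ far below $p$, where regression calibration is undefined. If $\lim M/p<1$, no procedure attains that rate, and we find the exact minimax exponent. Uniform consistency is possible if and only if $M\ge p^{1-o(1)}$. The estimation results allow non-normal covariates and errors. The testing results assume normality and cover every continuous increasing link of at most exponential growth, other than the linear and probit links. The same theorems hold for replicate designs and for a known error covariance, with $M$ equal to Satterthwaite's degrees of freedom.

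## 1 Introduction

Suppose that a response $Y$, a latent covariate $X\in\mathbb R^p$ and its surrogate $W$ satisfy
$$Y=\mu(X)+\varepsilon,\qquad W=X+U,\tag{1.1}$$
where $X$, $U$ and $\varepsilon$ are independent and centered. The matrices $\Sigma=\operatorname{Cov}(X)$ and $\Omega=\operatorname{Cov}(U)$ are unknown. One observes $n$ copies of $(Y,W)$ and an independent validation sample of $N$ copies of $(X,W)$. For a given link $g$, the tasks are to test
$$H_0:\ \mu(x)=g(\beta^\top x)\ \text{ for some }\beta,$$
and to estimate the coefficients of the index.

Much is known for fixed $p$; see Carroll, Ruppert, Stefanski and Crainiceanu (2006). Carroll and Li (1992) and Li and Yin (2007) recovered the index from an adjusted surrogate. Hall and Ma (2007) and Otsu and Taylor (2021) built lack-of-fit tests from a known error law or from replicates, and Song (2009) built one from validation data.

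Koul, Xie and Zhu (2016) proposed validation-based tests whose rates do not involve $p$, and described how these rates depend on $N/n$. Their asymptotics keep $p$ fixed. Their first step, the estimator of Lee and Sepanski (1995), inverts a Gram matrix of the validation sample and so needs $N\ge p$. This leaves open whether the dimension can be escaped, and how much validation data the escape costs.

High-dimensional work on (1.1), such as Loh and Wainwright (2012) and Datta and Zou (2017), assumes a sparse $\beta$. Dense models have been studied mainly without measurement error.

- Verzelen and Gassiat (2018) showed that an unknown covariance obstructs estimation of the explained variance when $p$ is polynomially larger than $n$.
- Kong and Valiant (2018) showed that a fixed accuracy $\epsilon$ for that functional takes $p^{1-\Theta(1/\log(1/\epsilon))}$ observations.
- Chen, Liu and Mukherjee (2024) obtained root-$n$ estimators in generalized linear models when the covariance is known or its sample version is invertible.
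- Lu (2026) studies minimax rates for linear functionals when $p/n>1$.

To our knowledge, no sharp requirement on the validation sample has been obtained for (1.1).

The main goal of this paper is to show that the primary and validation samples together are worth $M$ error-free observations, with $M$ as in the abstract. In particular, the parametric rate is gained or lost at $M=p$. For example, if every direction of $X$ is measured with reliability at least $0.9$ and $n/p\to\infty$, the threshold is $N=p/82$.

The problem does not reduce to the error-free one by correcting the sample covariance. The corrected matrix is a signed combination of sample covariance matrices, and it can be indefinite well above the threshold (Section 4). The upper bound therefore needs a variance estimate that is sharp for products of order $\log p$ drawn from several samples with non-commuting covariances. The lower bound must perturb $\Sigma$ and $\Omega$ together and hide the perturbation from all samples and from the responses. It rests on an exact formula for a score of the joint Gram matrix.

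Several ingredients are borrowed. Estimating polynomials of a covariance matrix by U-statistics is the method of Kong and Valiant (2018). The pairing of polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999), and Polyanskiy and Wu (2019) evaluate such dual programs by complex analysis. Our measure of lack of fit is of the type introduced by Bierens (1982). Sawaya, Uematsu and Imaizumi (2024) also treat an inconsistently estimated index as a noisy measurement of the true one.

Section 2 constructs the procedures, Section 3 states the results, and Section 4 evaluates the threshold numerically. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a signed measure, $\|\cdot\|$ is the total variation norm. Also $(m)_r=m(m-1)\cdots(m-r+1)$. Limits are taken as $p\to\infty$. Positive constants $C$ and $c_0$ do not depend on $p$ and may change between lines.

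## 2 Methodology development

Put
$$c=E(YW)=E(YX),\qquad \beta^*=\Sigma^{-1}c,\qquad Q=c^\top\Sigma^{-1}c .$$
In the linear model $\beta^*=\beta$. In a single-index model with normal $X$, $\beta^*$ is proportional to $\beta$.

### 2.1 Sampling designs and the effective sample size

We allow a more general design than validation. There are $J$ independent groups. Group $j$ consists of $n_j$ independent copies of $\sqrt{a_j}X+\sqrt{b_j}U$, with covariance $\Sigma_j=a_j\Sigma+b_j\Omega$. The number $J$ and the constants $a_j,b_j\ge0$, with $a_j+b_j>0$, are fixed and known. Group 1 is the primary sample, with $(a_1,b_1,n_1)=(1,1,n)$. It is the only group that carries responses.

For $\nu>0$, define
$$s_j=a_j+b_j\nu,\qquad d_j(h)=\frac{a_j+b_jh}{s_j},\qquad M=\min_{h\in\mathbb R}\sum_{j}n_jd_j(h)^2.\tag{2.1}$$
From now on $h$ denotes the minimizer. It is a weighted mean of the numbers $-a_j/b_j$ with $b_j>0$. Hence $h\le0$, and $h$ and $d_j(h)$ are bounded whatever the sample sizes.

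By the first-order condition, the weights $\alpha_j=n_jd_j(h)/(Ms_j)$ satisfy
$$\sum_j\alpha_ja_j=1,\qquad\sum_j\alpha_jb_j=0,\qquad\sum_j\frac{\alpha_j^2s_j^2}{n_j}=\frac1M.\tag{2.2}$$
Empty groups are omitted from these sums. When $p=1$ and $\Omega=\nu\Sigma$, $M$ is the degrees of freedom that Satterthwaite (1946) assigns to the corresponding unbiased estimator of $\Sigma$.

A validation pair $(X,W)$ is equivalent to $(X,U)$. A validation sample thus adds the groups $(1,0,N)$ and $(0,1,N)$, and (2.1) becomes
$$M=N+\frac{nN}{(1+\nu)^2N+\nu^2n}.\tag{2.3}$$
Under normality, $N$ external pairs of replicates add the groups $(1,\frac12,N)$ and $(0,1,N)$.

### 2.2 Estimation of $\beta^*$ and $Q$

Suppose that the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. Put
$$\tau=1-1/\kappa,\qquad \mathcal I=[-\tau,0],\qquad \varphi(t)=1/(1+t),$$
so that $\Sigma^{-1}=\varphi(\Sigma-I)$. The construction has three components.

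1). *Pilot samples.* Fix $\eta\in(0,1/4)$. Set aside three disjoint parts of the primary sample, each of size $n_0=\lfloor\eta n/3\rfloor$. Let $\hat c_1,\hat c_2,\hat c_3$ be their averages of $YW$.

2). *Combining the groups.* Divide what remains of each group into $m=\lfloor(M\wedge p)^{1/2}\rfloor$ blocks of equal size, and discard the remainders. Let $n_j'$ be the retained sizes, and compute $M'$ and $\alpha_j'$ from them as above. Since the $d_j$ are bounded, for large $M$,
$$M\ge M'\ge(1-\eta)M-Cm\ge(1-2\eta)M.\tag{2.4}$$
Let $S_{jl}$ be the second-moment matrix of block $l$ of group $j$. By (2.2), the matrices $\hat\Sigma_l=\sum_j\alpha_j'S_{jl}$, $l\le m$, are i.i.d. with mean $\Sigma$.

3). *Unbiased polynomials.* For a real polynomial $P(t)=\sum_{k\le K}P_kt^k$, let
$$\hat P=\sum_{k=0}^K\frac{P_k}{(m)_k}\sum_{l_1,\dots,l_k\ \rm distinct}(\hat\Sigma_{l_1}-I)\cdots(\hat\Sigma_{l_k}-I).$$
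This is unbiased for $P(\Sigma-I)$. The estimators are $\hat\beta=\hat P\hat c_1$ and $\hat Q=\hat c_1^\top\hat P\hat c_2$. The polynomial is an approximation of $\varphi$, specified in Section 5.4.

### 2.3 Test construction

In this subsection $X$ and $U$ are normal, as in the invariance law of Li and Yin (2007). We also assume $Q\ge1/L$ for a constant $L$. Let $Z=\beta^{*\top}X/\sqrt Q$, a standard normal variable.

Take $g$ increasing, and restrict the scale $\sigma=(\beta^\top\Sigma\beta)^{1/2}$ in $H_0$ to a compact interval $\mathcal J\subset(0,\infty)$. Under $H_0$ we then have $\beta^\top X=\sigma Z$. Lack of fit is measured in the latent covariate by
$$\operatorname{dist}=\inf_{\sigma\in\mathcal J}\ \sup_{\theta^\top\Sigma\theta\le1}\Big|E\big[\{Y-g(\sigma Z)\}e^{i\theta^\top X}\big]\Big|.$$
The expectation is an entire function of $\theta$, so $\operatorname{dist}=0$ exactly when $H_0$ holds.

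Define the known entire function $\psi_\sigma(z)=E[g(\sigma Z)e^{zZ-z^2/2}]$. Since $\operatorname{Cov}(\theta^\top W,Z)=\theta^\top c/\sqrt Q$, joint normality gives
$$E\big[g(\sigma Z)e^{i\theta^\top W}\big]=\psi_\sigma\big(i\theta^\top c/\sqrt Q\big)\,Ee^{i\theta^\top W}.\tag{2.5}$$
Thus the auxiliary data are needed for only one number, $Q$.

Let $\bar Q=\max(\hat Q,1/L)$. Summing over the third pilot sample, put
$$T(\Theta)=\inf_{\sigma\in\mathcal J}\sup_{\theta\in\Theta}\Big|\frac1{n_0}\sum_l\big\{Y_l-\psi_\sigma\big(i\theta^\top\hat c_3/\bar Q^{1/2}\big)\big\}e^{i\theta^\top W_l}\Big|.$$
We reject for large values of $T(\Theta)$. Against a wrong link we use the segment $\Theta_{\rm link}=\{x\hat c_1:|x|\le2\kappa\sqrt L\}$. Against arbitrary alternatives we use the ball $\Theta_{\rm all}=\{\theta:|\theta|^2\le\kappa\}$.

## 3 Asymptotic results

### 3.1 Minimax risk

Fix $\kappa>1$ and $\nu>0$. Let $L$ be a constant that is sufficiently large in terms of $\kappa$, $\nu$ and the $(a_j,b_j)$. In Section 3.2 it is also large in terms of $g$ and $\mathcal J$.

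**Assumptions:**

(X). Each of $X$ and $U$ is a linear image of a vector whose coordinates are independent, with mean 0, variance 1 and fourth moment at most $L$.

($\Sigma$). $\kappa^{-1}I\preceq\Sigma\preceq I$.

($\Omega$). $\|\Omega\|\le L$ and $p^{-1}\operatorname{tr}\{(\Sigma^{-1}\Omega)^2\}\le\nu^2$.

(Y). $EY^4\le L$ and $|c|\le1$.

(n). $\liminf n/p>0$ and $M\to\infty$.

Let $\mathcal P$ be the class of models (1.1) that satisfy the first four conditions. Condition (n) is in force throughout. The matrices $\Sigma$ and $\Omega$ need not commute, and $\Omega$ may be singular.

Write $\|P\|_R=\max_{|z|=R}|P(z)|$, and let $\|\cdot\|_{\mathcal I}$ be the supremum norm on $\mathcal I$. For $R\ge1-1/(2\kappa)$, put
$$\gamma_R=\max_{t\in\mathcal I}\frac{1+t}{R+t}=\begin{cases}1/R,&R\ge1,\\ \{1-\kappa(1-R)\}^{-1},&R<1.\end{cases}$$

**Proposition 3.1.** *Suppose $K^4=o(M\wedge p)$ and $R\ge1-1/(2\kappa)$. Uniformly over $\mathcal P$, the root mean squared errors of $\hat\beta_1$ and $\hat Q$ are, for large $p$, at most*
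$$\|P-\varphi\|_{\mathcal I}+\frac{C\|P\|_R}{\sqrt p}\Big\{\sum_{r=0}^K\Big(\frac{\gamma_R^2\,p}{M'}\Big)^r\Big\}^{1/2}.\tag{3.1}$$
*The constant $C$ does not depend on $P$ or $R$.*

Define the minimax risk for one coefficient by
$$\mathcal R_p=\inf_{\tilde\beta_1}\sup_{\mathcal P}\{E(\tilde\beta_1-\beta_1^*)^2\}^{1/2}.$$
For $0<\lambda\le1$, let
$$\omega(\lambda)=\frac{\int_\tau^1\{y(y-\tau)(1-\tau\lambda y)\}^{-1/2}dy}{\int_\tau^{1/\sqrt\lambda}\{y(y-\tau)(1-\tau\lambda y)\}^{-1/2}dy}.\tag{3.2}$$
This function is continuous, $\omega(1)=1$, and $0<\omega(\lambda)<1$ for $\lambda<1$.

**Theorem 3.1.**

(i) *If $M/p\to\lambda\in(1,\infty)$, then $\mathcal R_p\asymp M^{-1/2}$.*

(ii) *If $M/p\to\lambda\in(0,1]$, then $\mathcal R_p=M^{-\omega(\lambda)/2+o(1)}$.*

(iii) *If $p^{1-1/k}\ll M\ll p^{1-1/(k+1)}$ for an integer $k\ge1$, then*
$$\mathcal R_p\to E_k:=\frac{\kappa-1}{2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.$$

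(iv) *$\mathcal R_p\to0$ if and only if $\liminf\log M/\log p\ge1$.*

*The upper bounds are attained by $\hat\beta_1$. The lower bounds hold already in the linear model with normal $X$, $U$ and $\varepsilon$.*

### 3.2 Minimax power

We need one condition on the link. Here $\Phi$ is the standard normal distribution function.

(g). The link $g$ is continuous and strictly increasing, and $|g(x)|\le Ce^{C|x|}$. It is not of the form $A+Bx$ or $A+B\Phi(Dx)$. For some $\sigma_0\in\mathcal J$, $E[Zg(\sigma_0Z)]\le1$.

The last requirement only fixes the units of $Y$. The logistic, exponential and cubic links are covered.

Let $\mathcal G$ consist of the models in $\mathcal P$ with normal $X$ and $U$ and with $Q\ge1/L$. Consider testing $H_0$ against $\operatorname{dist}\ge\rho$ within $\mathcal G$. Let $\mathcal S_p^{\rm all}$ be the infimum of those $\rho$ for which some test has maximal type I and type II error probabilities summing to at most $1/2$. Define $\mathcal S_p^{\rm link}$ in the same way, with the alternatives restricted to $\mu(x)=G(\beta^\top x)$ for arbitrary $G$ and $\beta$.

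**Theorem 3.2.** *Suppose (g) holds.*

(i) *If $M/p\to\lambda\in(1,\infty)$, then $\mathcal S_p^{\rm link}\asymp M^{-1/2}$.*

(ii) *If $M/p\to\lambda\in(0,1]$, then $\mathcal S_p^{\rm link}=M^{-\omega(\lambda)/2+o(1)}$.*

(iii) *$\mathcal S_p^{\rm link}\to0$ if and only if $\liminf\log M/\log p\ge1$.*

*All the lower bounds hold for $\mathcal S_p^{\rm all}$. So do the upper bounds in (i) and (ii) if $n\ge p^2$, and the one in (iii) if $n/p\to\infty$.*

**Remark 3.1.** For a validation design, $N\le M\le(1+\nu^{-2})N$. If $N\le p^{1-\delta}$ for a fixed $\delta>0$, no test can therefore detect every wrong link at a small fixed distance, however large $n$ is. On the other hand, when $n/p\to\infty$, the parametric rate is attained as soon as $\lim N/p>\nu^2/(1+\nu^2)$.

**Remark 3.2.** The theorems also hold when $\Omega$ is known and there is no auxiliary sample, with $M=n/(1+\nu)^2$. In the upper bounds, take $\hat\Sigma_l=S_{1l}-\Omega$. In the lower bounds, take $h=0$, which makes $\Omega$ the same multiple of the identity in every model used. The threshold is then $p=n\times(\text{reliability})^2$, where the reliability is $1/(1+\nu)$.

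**Remark 3.3.** The threshold is not a product of the averaging in ($\Omega$). Suppose $\Omega\preceq\nu\Sigma$ is also imposed, so that every direction has reliability at least $1/(1+\nu)$. The upper bounds remain valid. For $\lambda<1$, both minimax quantities are still at least $M^{-1/2+\delta}$ for some $\delta>0$; see Section 5.6. We do not determine the exact exponent for this smaller class.

**Remark 3.4.** The procedures use the class constants, and we do not derive a limiting null distribution. With $K\asymp\log p$, direct evaluation of $\hat P$ takes quasi-polynomial time. The testing lower bound uses an oscillating alternative link, in order to keep $\varepsilon$ independent of $X$. If only $E(\varepsilon\mid X,U)=0$ is required, the same proof works with a smooth link.

## 4 Numerical illustration

Table 1 solves $M=p$ in (2.3). The entries are values of the formula and are not simulation results.

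**Table 1.** Critical value of $N/p$ for a validation design.

| $\nu$ | reliability | $n=p$ | $n=2p$ | $n=10p$ | $n/p\to\infty$ |
|---|---|---|---|---|---|
| 1/9 | 0.90 | 0.225 | 0.030 | 0.014 | 0.012 |
| 1/2 | 0.67 | 0.623 | 0.419 | 0.232 | 0.200 |
| 1 | 0.50 | 0.809 | 0.707 | 0.550 | 0.500 |

Every entry is below 1, the value at which least squares calibration first becomes possible. Primary observations substitute for validation observations, but only up to the limit in the last column.

The corrected covariance matrix does not behave like a Wishart matrix on $M$ degrees of freedom. Take $\Sigma=I$ and a known $\Omega=I/2$. By the Marchenko–Pastur law, the sample covariance of $W$ minus $\Omega$ has negative eigenvalues once $p/n>(1-3^{-1/2})^2\approx0.179$. By Remark 3.2, the parametric rate persists for all $p/n<4/9$.

## 5 Appendix. Proofs

Section 5.1 gives a moment bound and an approximation lemma. Section 5.2 proves Proposition 3.1. Section 5.3 constructs the least favorable covariances. The two theorems are proved in Sections 5.4 and 5.5, and Remark 3.3 in Section 5.6.

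### 5.1 Two lemmas

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_r$ be independent vectors, each with independent standardized coordinates whose fourth moments are at most $L$, where $L\ge3$. Put $\Gamma_l=\xi_l\xi_l^\top-I$. For each permutation $\pi$ of $\{1,\dots,r\}$, let*
$$H_\pi=u_\pi^\top\Gamma_{\pi(1)}B_{\pi,1}\Gamma_{\pi(2)}\cdots B_{\pi,r-1}\Gamma_{\pi(r)}v_\pi .$$
*The vectors and matrices are deterministic and may be complex. Suppose $|u_\pi|,|v_\pi|\le1$, $\|B_{\pi,l}\|\le A$ and $\|B_{\pi,l}\|_F^2\le F$, where $A\ge1$. If $6LA^2r^2\le\sqrt F$, then*
$$\sum_\pi|EH_{\rm id}\overline{H_\pi}|\le6LF^{r-1}.$$

*Proof.* For each $\Gamma=\Gamma_l$,
$$E\,\Gamma_{ab}\Gamma_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}+\chi_a1\{a=b=a'=b'\},\qquad|\chi_a|\le L.$$
Call the three summands *straight*, *crossed* and *merged*. Expanding $EH_{\rm id}\overline{H_\pi}$ gives one term for each assignment of a type to the labels $1,\dots,r$.

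Represent such a term by a graph. The edges are the $2(r-1)$ matrices of the two chains, together with four pendant edges for the end vectors. A straight or crossed label gives two vertices of degree 2, and a merged label gives one vertex of degree 4. Each of these vertices carries a summation index. The term factors over the connected components.

A component without pendant edges has an Euler circuit. A component with pendant edges splits into one or two trails that join its leaves. A vertex of degree 4 is visited twice. Give the two visits separate indices $a,a'$ and write $1\{a=a'\}=E\epsilon_a\epsilon_{a'}$, with independent random signs. This inserts the diagonal matrices $\operatorname{diag}(\chi_a\epsilon_a)$ and $\operatorname{diag}(\epsilon_a)$ at the two visits.

A circuit now becomes a trace, and a trail becomes a bilinear form in two end vectors. Hence a component with $k$ matrices and $k'$ merged labels is at most $A^kL^{k'}$ in modulus if it has pendant edges. Otherwise it is at most $FA^kL^{k'}$, by using the Frobenius norm for two factors of the trace.

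Call a matrix *clean* if its component is a cycle made of one matrix from each chain. Such a component is at most $F$. Every vertex other than a leaf meets equally many edge ends from the two chains, and a merged vertex meets two different edges of the first chain. So every other component without pendant edges contains at least two matrices of the first chain.

Suppose that $e$ matrices of the first chain are not clean. The same is then true of the second chain. Cutting the first chain at these matrices leaves $e+1$ segments. A merged label has no clean neighbor, so it forms a segment by itself. The term is therefore at most
$$F^{r-1-e}F^{e/2}A^{2e}L^{e+1}.$$

A clean matrix between labels $l$ and $l+1$ forces them to be adjacent in $\pi$. They are either both straight and in the same order, or both crossed and in reverse order. A term is thus determined by the positions of the cuts, the order of the segments in $\pi$, and one type for each segment. There are at most $r^e(e+1)!\,3^{e+1}\le r^{2e}3^{e+1}$ choices. The total is at most
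$$3LF^{r-1}\sum_{e\ge0}\big(3LA^2r^2/\sqrt F\big)^e\le6LF^{r-1}.\qquad\square$$

For a signed measure $\Delta$ on $\mathcal I$, write $\Delta(f)=\int f\,d\Delta$ and $\mu_k=\Delta(t^k)$. For any $\delta_0,\dots,\delta_K\ge0$,
$$\max\big\{\Delta(\varphi):\|\Delta\|\le1,\ |\mu_k|\le\delta_k\ \text{for }k\le K\big\}=\inf_{\deg P\le K}\Big\{\|\varphi-P\|_{\mathcal I}+\sum_k\delta_k|P_k|\Big\}.\tag{5.1}$$
This is the minimax theorem applied to $\Delta(\varphi-P)+\sum_k\delta_k|P_k|$ on the weak-$*$ compact unit ball of measures. By Carathéodory's theorem applied to $(\mu_0,\dots,\mu_K,\Delta(\varphi))$, some maximizer has at most $K+3$ atoms.

**Lemma 5.2.** *Fix $\lambda'\in(0,1)$ and $\epsilon>0$. Put $R=1/\sqrt{\lambda'}$, $\omega=\omega(\lambda')$ and $K=\lceil\log(1/\delta)/\log(R/\tau)\rceil$. For all small $\delta>0$ the following hold.*

(a) *Some $P$ of degree at most $K$ satisfies $\|\varphi-P\|_{\mathcal I}+\delta\|P\|_R\le\delta^{\omega-2\epsilon}$.*

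(b) *Some $\Delta$ with at most $K+3$ atoms satisfies $\|\Delta\|\le1$, $\mu_0=\mu_1=0$, $|\mu_k|\le\delta R^k$ for $k\le K$, and $\Delta(\varphi)\ge c_0\delta^\omega$.*

*Proof.* We first identify $\omega$ as a harmonic measure. Put $r=\tau/R$. The Schwarz–Christoffel integral
$$f(\zeta)=\int_r^\zeta\{x(x-r)(1-rx)\}^{-1/2}dx$$
maps the upper half-plane onto a rectangle, and maps $[0,r]$ and $[1/r,\infty)$ to its vertical sides. By reflection, $\operatorname{Re}f$ extends to a bounded harmonic function off these two slits. It is zero on the first slit and constant on the second. The inversion $\zeta\mapsto1/\bar\zeta$ exchanges the slits, so $\operatorname{Re}f$ equals half that constant on $|\zeta|=1$.

Hence $\mathcal H(z)=\operatorname{Re}f(-z/R)/f(1)$ is harmonic in $\{|z|<R\}\setminus\mathcal I$, with boundary values 0 on $\mathcal I$ and 1 on $|z|=R$. The substitution $x=y/R$ gives $\mathcal H(-1)=\omega$.

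(a) We may assume $\epsilon<\omega$. Take $\delta_k=\delta R^k$ in (5.1). For a feasible $\Delta$, let $\mathcal C(z)=\int(t-z)^{-1}d\Delta(t)$, so that $\mathcal C(-1)=\Delta(\varphi)$. Since $(\tau/R)^K\le\delta$, on $|z|=R$ we have
$$|\mathcal C(z)|\le\sum_{k\ge0}|\mu_k|R^{-k-1}\le CK\delta<1 .$$
The set $\{\mathcal H=\epsilon\}$ is at a positive distance from $\mathcal I$, so $|\mathcal C|\le C_\epsilon$ there, with $C_\epsilon\ge1$. Apply the maximum principle on $\{\mathcal H>\epsilon\}$ to the subharmonic function $\log|\mathcal C|-(\mathcal H-\epsilon)\log(CK\delta)$. It gives $\Delta(\varphi)\le C_\epsilon(CK\delta)^{\omega-\epsilon}$. Now use (5.1) and $\|P\|_R\le\sum_kR^k|P_k|$.

(b) Take $\delta_0=\delta_1=0$ and $\delta_k=\delta R^k$ for $k\ge2$. Let $\mathcal E$ be the value of the right-hand objective of (5.1) at any $P$. On $\mathcal I$ we have $|P_0+P_1t|\le\kappa+\mathcal E+\mathcal E/\delta$. Hence $\|P\|_R\le C(1+\mathcal E/\delta)$.

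The polynomial $1-(1+z)P(z)$ equals 1 at $z=-1$. Its modulus is at most $\mathcal E$ on $\mathcal I$ and at most $C(1+\mathcal E/\delta)$ on $|z|=R$. Comparing its log-modulus with $\mathcal H$, the maximum principle gives
$$1\le\mathcal E^{1-\omega}\{C(1+\mathcal E/\delta)\}^\omega.$$
For small $\delta$ this excludes $\mathcal E\le\delta$, and it then yields $\mathcal E\ge c_0\delta^\omega$. Apply (5.1). $\square$

### 5.2 Proof of Proposition 3.1

Write $\hat\Sigma_l=\Sigma+\mathcal E_l$ and $G_z=(zI-\Sigma+I)^{-1}$. Fix unit vectors $u,v$. Expanding the products in $\hat P$ and using Cauchy's formula gives
$$u^\top\{\hat P-P(\Sigma-I)\}v=\sum_{r=1}^K\frac1{2\pi i}\oint_{|z|=R}P(z)V_r(z)\,dz,\tag{5.2}$$
where
$$V_r(z)=\frac1{(m)_r}\sum_{l_1,\dots,l_r\ \rm distinct}u^\top G_z\mathcal E_{l_1}G_z\cdots\mathcal E_{l_r}G_zv .$$
Indeed, for $P(z)=z^k$, the contour integral of one product is the sum of all ways to insert a total of $k-r$ factors $\Sigma-I$ around the $\mathcal E_l$.

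Two products are uncorrelated unless they involve the same set of blocks. So the terms of (5.2) are orthogonal, and
$$E|V_r(z)|^2=\frac1{(m)_r}\sum_\pi E\Big[(u^\top G_z\mathcal E_1\cdots\mathcal E_rG_zv)\,\overline{(u^\top G_z\mathcal E_{\pi(1)}\cdots\mathcal E_{\pi(r)}G_zv)}\Big].$$
This expression is linear in the covariance tensor of each $\mathcal E_l$.

By (X), an observation in group $j$ can be written as $\sqrt{s_j}\,T_j\xi^{(j)}$, where $\xi^{(j)}$ has independent standardized coordinates and $T_jT_j^\top=\Sigma_j/s_j$. The covariance tensor of $\mathcal E_l$ is
$$\frac m{M'}\sum_j\frac{M'\alpha_j'^2s_j^2}{n_j'}\operatorname{Cov}\big\{T_j(\xi^{(j)}\xi^{(j)\top}-I)T_j^\top\big\}.$$
By (2.2), the coefficients inside the sum add to 1. Thus the sum over $\pi$ equals $(m/M')^r$ times an average of sums of the kind in Lemma 5.1. The connecting matrices are
$$T_j^\top G_zT_{j'}=(\Sigma^{-1/2}T_j)^\top(\Sigma G_z)(\Sigma^{-1/2}T_{j'}).$$

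On $|z|=R$ we have $\|\Sigma G_z\|\le\gamma_R$. For the Schatten 4-norm, condition ($\Omega$) and the triangle inequality give
$$\|\Sigma^{-1/2}T_j\|_4^2=\frac{\|a_jI+b_j\Sigma^{-1/2}\Omega\Sigma^{-1/2}\|_F}{s_j}\le\sqrt p .$$
By Hölder's inequality, each connecting matrix has squared Frobenius norm at most $\gamma_R^2p$. Its operator norm, and the norms of the end vectors, are at most $C\gamma_R$. Also $m^r/(m)_r\le2$, because $K^2=o(m)$. After rescaling, Lemma 5.1 with $F=p$ gives
$$E|V_r(z)|^2\le C\gamma_R^{2r+2}\,p^{r-1}/M'^{\,r}.$$
Since $R\gamma_R\le2$, Minkowski's integral inequality in (5.2) yields
$$E\big[u^\top\{\hat P-P(\Sigma-I)\}v\big]^2\le\frac{C\|P\|_R^2}{p}\sum_{r=1}^K\Big(\frac{\gamma_R^2p}{M'}\Big)^r.\tag{5.3}$$

It remains to account for the pilot averages. By (X), (Y) and the Cauchy–Schwarz inequality, $\operatorname{Cov}(\hat c_j)\preceq CI/n$. By (n), $E|\hat c_j|^2\le C$. With $B=P(\Sigma-I)$, write
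$$\hat Q-Q=\hat c_1^\top(\hat P-B)\hat c_2+(\hat c_1^\top B\hat c_2-c^\top Bc)+c^\top(B-\Sigma^{-1})c .$$
The first term is bounded by (5.3), conditionally on the pilots. The second has mean square at most $C\|B\|^2(1/n+p/n^2)\le C\|P\|_R^2/p$. The third is at most $\|P-\varphi\|_{\mathcal I}$ in modulus. Replacing one pilot average by the coordinate vector $e_1$ gives the bound for $\hat\beta_1$. $\square$

### 5.3 Least favorable covariances

Let $1\le K\le C\log p$ with $K^4=o(M)$, and fix $\eta\in(0,1/4)$. Let $\Delta=\sum_{k=3}^{k_0}\Delta_k\delta_{t_k}$ be a signed measure on $\mathcal I$, with all $\Delta_k\ne0$, such that
$$k_0\le K+5,\qquad\mu_0=\mu_1=0,\qquad0<\|\Delta\|\le2(1-2\eta).$$
Put $t_k=0$ for $k=1,2$ and for $k_0<k\le p$. With $\nu_p=\nu(1-p^{-1/2})$, set
$$\Sigma=\operatorname{diag}(1+t_k),\qquad\Omega=\operatorname{diag}(\nu_p+ht_k).\tag{5.4}$$
Since $ht_k\ge0$ and only $O(\log p)$ of the $t_k$ are nonzero, $\Omega$ is positive definite, and ($\Sigma$) and ($\Omega$) hold for large $p$.

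For $u\in[0,1]$, define weights by $w_1^u=w_2^u=\eta$, by $w_k^u=0$ for $k>k_0$, and by
$$w_k^u=(1-2\eta)\frac{|\Delta_k|}{\|\Delta\|}+\Big(u-\frac12\Big)\Delta_k,\qquad3\le k\le k_0 .$$
These weights are nonnegative and add to 1. They satisfy
$$\sum_{k=3}^{k_0}\frac{\Delta_k^2}{w_k^u}\le\frac{\|\Delta\|^2}{\min(u,1-u)}.\tag{5.5}$$
Let $v^u$ be the unit vector with coordinates $\sqrt{w_k^u}$.

For $u\in\{0,1\}$, draw $O$ uniformly among the orthogonal matrices with $Ov^u=e_1$. Then generate all groups from normal $X$ and $U$ with covariances $O\Sigma O^\top$ and $O\Omega O^\top$. Let $\Pi_u$ be the resulting mixture law of the data, without the responses.

**Proposition 5.1.** *For a sequence $\varrho$ with $\varrho^2=(1+o(1))M/p$,*
$$\operatorname{TV}(\Pi_0,\Pi_1)\le C\sqrt p\,\Big\{\sum_{k=2}^K|\mu_k|\varrho^k+\|\Delta\|(\tau\varrho)^{K+1}\Big\}.\tag{5.6}$$

*Proof.* **Step 1. Reduction to a Gram matrix.** Take the observations before rotation, and divide those of group $j$ by $(a_j+b_j\nu_p)^{1/2}$. Stack them as the rows of a matrix $\mathbb X$. Its columns $x_1,\dots,x_p$ are independent, and
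$$x_k\sim N(0,\Lambda_k),\qquad\Lambda_k=I+t_kD\succeq\kappa^{-1}I .$$
Here $D$ is diagonal, with the entry $(a_j+b_jh)/(a_j+b_j\nu_p)$ repeated $n_j$ times. By (2.1),
$$F:=\operatorname{tr}D^2=(1+o(1))M,\qquad\|D\|\le C.$$
Put $\varrho^2=F/p$.

The observed matrix is $\mathbb XO^\top$. Its first column is $y^u=\sum_k\sqrt{w_k^u}\,x_k$, and its Gram matrix is $S=\sum_kx_kx_k^\top$. Matrices with a given first column and Gram matrix form one orbit of the orthogonal group that fixes $e_1$. Given $(y^u,S)$, the observed matrix is uniform on that orbit for both values of $u$. It therefore suffices to compare the laws of $(y^0,S)$ and $(y^1,S)$.

**Step 2. The characteristic function.** For a real vector $\vartheta$ and a real symmetric matrix $\Psi$, put
$$\mathbf e_u=\exp\{i\vartheta^\top y^u+\tfrac i2\operatorname{tr}(\Psi S)\},\qquad R_k=(\Lambda_k^{-1}-i\Psi)^{-1},\qquad H=(I-i\Psi)^{-1}.$$
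Gaussian integration gives
$$E\mathbf e_u=A(\Psi)\exp\Big\{-\frac12\sum_kw_k^u\,\vartheta^\top R_k\vartheta\Big\},$$
where $A(\Psi)\neq0$ does not depend on $u$. Hence
$$\partial_uE\mathbf e_u=-\frac12\sum_{k=3}^{k_0}\Delta_k\,\vartheta^\top R_k\vartheta\ E\mathbf e_u.\tag{5.7}$$

The resolvent identity gives
$$R_k=H+t_kHD\Lambda_k^{-1}R_k,\qquad\Lambda_k^{-1}R_k=H+t_k(H-I)D\Lambda_k^{-1}R_k .$$
Put $L_r=D\{(H-I)D\}^r$. Iterating the second identity in the first yields the exact expansion
$$R_k=H+\sum_{r=1}^Kt_k^r\,HL_{r-1}H+t_k^{K+1}HL_K\Lambda_k^{-1}R_k.\tag{5.8}$$

**Step 3. An exact score.** Write $\langle f\rangle=E(f\mathbf e_u)/E\mathbf e_u$. This functional factors over the columns, and
$$\langle x_k\rangle=i\sqrt{w_k^u}\,R_k\vartheta,\qquad\langle x_kx_k^\top-I\rangle=H-I\quad\text{for }k>k_0 .$$
Let $\hat L_r$ be the average of
$$D(x_{k_1}x_{k_1}^\top-I)D\cdots(x_{k_r}x_{k_r}^\top-I)D$$
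over distinct $k_1,\dots,k_r>k_0$, and let $\hat L_0=D$. Then $\langle\hat L_r\rangle=L_r$. For $0<u<1$, define the real random variable
$$\Xi_u=\frac1{2\eta}\sum_{r=2}^K\mu_r\,x_1^\top\hat L_{r-1}x_2+\frac1{2\sqrt\eta}\,x_1^\top\hat L_K\sum_{k=3}^{k_0}\frac{\Delta_kt_k^{K+1}}{\sqrt{w_k^u}}\Lambda_k^{-1}x_k .$$
We have $R_1=R_2=H=H^\top$ and $\mu_0=\mu_1=0$. So (5.7) and (5.8) show that $\partial_uE\mathbf e_u=E(\Xi_u\mathbf e_u)$.

Step 4 shows that $\int_0^1E|\Xi_u|\,du$ is finite. By uniqueness of Fourier transforms, the difference between the two laws is then the signed measure
$$\mathcal B\mapsto\int_0^1E\big[\Xi_u1\{(y^u,S)\in\mathcal B\}\big]du .$$
Hence $\operatorname{TV}(\Pi_0,\Pi_1)\le\int_0^1E|\Xi_u|\,du$.

**Step 4. The size of the score.** Apply Lemma 5.1 to each entry of $\hat L_r$, with all connecting matrices equal to $D$. The two outer factors $D$ contribute $F^2$ when the squared entries are summed. Thus
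$$E\|\hat L_r\|_F^2\le\frac{CF^{r+1}}{(p-k_0)_r}\le Cp\,\varrho^{2r+2}.$$
The same bound is immediate for $r=0$.

The columns $x_1,x_2$ are standard normal and independent of $\hat L_{r-1}$. Hence $E|x_1^\top\hat L_{r-1}x_2|\le C\sqrt p\,\varrho^r$. The last sum in $\Xi_u$ is a centered normal vector, independent of $x_1$ and $\hat L_K$. By (5.5), its covariance has norm at most $\kappa\tau^{2K+2}\|\Delta\|^2/\min(u,1-u)$. Since $\min(u,1-u)^{-1/2}$ is integrable, (5.6) follows. $\square$

We record what is needed to attach responses. Work in the coordinates of (5.4), and note that $v^{u\top}W$ is the first coordinate of the rotated surrogate. Put
$$\Sigma_W=\Sigma+\Omega,\qquad\tilde c^u=\Sigma_Wv^u,\qquad q_u=\tilde c^{u\top}\Sigma^{-1}\tilde c^u,\qquad Z_u=\tilde c^{u\top}\Sigma^{-1}X/\sqrt{q_u}.$$
The $q_u$ are bounded away from zero and infinity.

The diagonal entries of $\Sigma_W$ are $(1+h)(1+t_k)+(\nu_p-h)$. Since $\mu_0=\mu_1=0$, the variance $\varsigma^2=v^{u\top}\Sigma_Wv^u$ does not depend on $u$. For the same reason,
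$$q_1-q_0=(\nu_p-h)^2\Delta(\varphi),\qquad v^{1\top}\Sigma^{-1}\tilde c^1-v^{0\top}\Sigma^{-1}\tilde c^0=(\nu_p-h)\Delta(\varphi).\tag{5.9}$$
Here $\nu_p-h\ge\nu_p$. Finally, $\operatorname{Cov}(W,Z_u)=\Sigma_Wv^u/\sqrt{q_u}$, so
$$Z_u\mid W\ \sim\ N\big(v^{u\top}W/\sqrt{q_u},\ 1-\varsigma^2/q_u\big).\tag{5.10}$$

### 5.4 Proof of Theorem 3.1

**Step 1. Upper bounds.** We choose $P$ and $R$ in (3.1) and use (2.4). Each bound obtained here holds for $\hat Q$ as well.

For (i), take $R<1$ close to 1 and $\eta$ small, so that $\limsup\gamma_R^2p/M'<1$. Let $P(t)=\sum_{k\le K}(-t)^k$, with $K=\lceil\log p/\log(1/\tau)\rceil$. Then $\|P-\varphi\|_{\mathcal I}\le\kappa/p$ and $\|P\|_R\le1/(1-R)$. So (3.1) is $O(p^{-1/2})$.

For (ii), fix $\lambda'<\lambda$ and take $\eta$ with $(1-2\eta)\lambda>\lambda'$. Take $R$ and $P$ from Lemma 5.2(a), with $\delta=p^{-1/2}$. The series in (3.1) is bounded, so (3.1) is $O(p^{-\omega(\lambda')/2+\epsilon})$. Let $\lambda'\uparrow\lambda$ and $\epsilon\downarrow0$.

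For (iii) and (iv), we use Chebyshev's formula (see Achieser, 1956). For $a>1$, the error of best uniform approximation of $1/(x+a)$ on $[-1,1]$ by polynomials of degree $k$ is
$$\frac{(a-\sqrt{a^2-1})^k}{a^2-1}.$$
After rescaling, the best error for $\varphi$ on $\mathcal I$ is $E_k$. Take the best polynomial and $R=\max\{1,(p/M')^{1/2}\}$. Then (3.1) is at most $E_k+C_kR^k/\sqrt p$, which tends to $E_k$ when $M\gg p^{1-1/k}$. If $\liminf\log M/\log p\ge1$, this holds for every $k$, and $E_k\to0$.

**Step 2. Two linear models.** In the setting of Section 5.3, let $a=1/\max(|\tilde c^0|,|\tilde c^1|)$. For $u\in\{0,1\}$, set
$$Y=a\sqrt{q_u}\,Z_u+\varepsilon,\qquad\varepsilon\sim N(0,\,2\kappa-a^2q_u).$$
Since $a^2q_u\le\kappa$, $c=a\tilde c^u$ and $EY^4=12\kappa^2$, these models and their rotations belong to $\mathcal P$. By (5.10),
$$Y\mid W\sim N\big(a\,v^{u\top}W,\ 2\kappa-a^2\varsigma^2\big).$$
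The response is thus generated from the first observed coordinate by the same rule in both models. Adding the responses leaves the total variation distance unchanged.

After rotation, $\beta_1^*=a\,v^{u\top}\Sigma^{-1}\tilde c^u$ for every $O$. The two-point inequality and (5.9) give
$$\mathcal R_p\ge\frac{a(\nu_p-h)}2\,\Delta(\varphi)\,\{1-\operatorname{TV}(\Pi_0,\Pi_1)\}^{1/2}.\tag{5.11}$$

**Step 3. Three choices of $\Delta$.** Let $\epsilon>0$ be a small constant.

(A) Suppose $M\asymp p$. Take $K=1$ and
$$\Delta=\epsilon p^{-1/2}(\delta_0-2\delta_{-\tau/2}+\delta_{-\tau}).$$
Then (5.6) is at most $C\epsilon$, and $\Delta(\varphi)\ge c_0\epsilon p^{-1/2}$ by strict convexity. This proves the lower bound in (i), and in (ii) for $\lambda=1$.

(B) Suppose $\lambda<1$, and fix $\lambda'\in(\lambda,1)$. Take $\Delta$ from Lemma 5.2(b), with $\delta=\epsilon p^{-1/2}$. Since $\varrho R\to(\lambda/\lambda')^{1/2}<1$, (5.6) is at most $C\epsilon$. Also $\Delta(\varphi)\ge c_0\epsilon p^{-\omega(\lambda')/2}$. Letting $\lambda'\downarrow\lambda$ completes (ii).

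(C) Suppose $M\ll p^{1-1/(k+1)}$. Take $K=k$ and all $\delta_j=0$ in (5.1), and multiply the maximizer by $2(1-2\eta)$. Then $\Delta(\varphi)=2(1-2\eta)E_k$, and (5.6) is $O\{(M^{k+1}/p^k)^{1/2}\}\to0$.

In case (C), (2.1) gives $n(1+h)^2\le(1+\nu)^2M=o(n)$, so $h\to-1$. It follows that $|\tilde c^u|\to1+\nu$ and $a(\nu_p-h)\to1$. Now (5.11) gives $\liminf\mathcal R_p\ge(1-2\eta)E_k$, and $\eta$ is arbitrary. This completes (iii).

If $\liminf\log M/\log p<1$, then (C) applies along a subsequence for some $k$. This completes (iv). $\square$

### 5.5 Proof of Theorem 3.2

In a single-index model in $\mathcal G$, $\mu(X)$ is a function of $Z$. If $V$ is a linear combination of $X$ and $U$, and $x=\operatorname{Cov}(V,Z)$, then
$$E\big[\{Y-g(\sigma Z)\}e^{iV}\big]=e^{-(\operatorname{Var}V-x^2)/2}\,E\big[\{Y-g(\sigma Z)\}e^{ixZ}\big].\tag{5.12}$$
For such a model, therefore,
$$\operatorname{dist}=\inf_{\sigma\in\mathcal J}\sup_{|x|\le1}\big|E[\{Y-g(\sigma Z)\}e^{ixZ}]\big|.\tag{5.13}$$

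**Step 1. Upper bounds.** By (2.5), the population version of $T(\Theta)$ is
$$T_0(\Theta)=\inf_{\sigma\in\mathcal J}\sup_{\theta\in\Theta}\big|E[\{Y-g(\sigma Z)\}e^{i\theta^\top W}]\big|.$$
It vanishes under $H_0$. All stochastic orders below are uniform over $\mathcal G$.

Consider $\Theta_{\rm link}$. We have $|\hat c_1|=O_p(1)$ and $|c|^2\ge Q/\kappa$. With probability tending to one, $c^\top\hat c_1\ge|c|^2/2$, and then $c^\top\hat c_1/\sqrt Q\ge1/(2\kappa\sqrt L)$. On this event $\theta^\top c/\sqrt Q$ covers $[-1,1]$ as $\theta$ runs through the segment. By (5.12) and (5.13), every single-index model satisfies $T_0(\Theta_{\rm link})\ge c_0\operatorname{dist}$ on an event of any prescribed probability below one.

Condition on $\hat c_1$. The summands $Ye^{i\theta^\top W}$ and $e^{i\theta^\top W}$, and their derivatives along the segment, have second moments at most $C(1+|\hat c_1|^2)$. By the one-dimensional Sobolev inequality, their averages are within $O_p(n^{-1/2})$ of their means, uniformly on the segment. Also $\hat c_1^\top(\hat c_3-c)=O_p(n^{-1/2})$. The functions $\psi_\sigma$, $\sigma\in\mathcal J$, are uniformly bounded and Lipschitz on compact sets. Therefore
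$$|T(\Theta_{\rm link})-T_0(\Theta_{\rm link})|=O_p\big(|\hat Q-Q|+n^{-1/2}\big).$$

Consider $\Theta_{\rm all}$. It contains $\{\theta:\theta^\top\Sigma\theta\le1\}$, and $U$ is independent of $(X,Y)$. So $T_0(\Theta_{\rm all})\ge e^{-\kappa L/2}\operatorname{dist}$ for every model in $\mathcal G$.

Use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), with random signs $\epsilon_l$. They bound the expected uniform deviations of the two averages by
$$Cn^{-1/2}+CE\Big|n_0^{-1}\sum_l\epsilon_lY_lW_l\Big|+CE\Big|n_0^{-1}\sum_l\epsilon_lW_l\Big|\le C\sqrt{p/n}.$$
Also $|\hat c_3-c|=O_p(\sqrt{p/n})$. Hence
$$|T(\Theta_{\rm all})-T_0(\Theta_{\rm all})|=O_p\big(|\hat Q-Q|+\sqrt{p/n}\big).$$

Let $r_p$ be the bound (3.1), plus $n^{-1/2}$ in the first case and $\sqrt{p/n}$ in the second. Reject when $T(\Theta)>C_1r_p$. For large constants $C_1$ and $C_2$, both error probabilities are as small as desired against $\operatorname{dist}\ge C_2r_p$. These constants do not depend on $P$. Step 1 of Section 5.4 now gives all the upper bounds.

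**Step 2. Smoothing moves the link away from the null family.** We claim that, for some $s_0<1$,
$$\inf_{\sigma\in\mathcal J}\sup_{|x|\le1}|\psi_{\sigma_0}(isx)-\psi_\sigma(ix)|\ge c_0(1-s),\qquad s_0\le s<1.\tag{5.14}$$

Let $\phi$ be the standard normal density. Differentiating $\psi_\sigma(z)=\int g(y)\sigma^{-1}\phi(y/\sigma-z)\,dy$ gives
$$\sigma\,\partial_\sigma\psi_\sigma=z\psi_\sigma'+\psi_\sigma''.$$
Write $\psi=\psi_{\sigma_0}$. If (5.14) fails, there are $s_k\uparrow1$ and $\sigma_k\in\mathcal J$ for which the supremum is $o(1-s_k)$. Any limit point $\sigma$ of $(\sigma_k)$ has $\psi_\sigma=\psi$, and hence $g(\sigma\,\cdot)=g(\sigma_0\,\cdot)$. Strict monotonicity gives $\sigma_k\to\sigma_0$. A Taylor expansion then yields, uniformly for $z\in[-i,i]$,
$$(s_k-1)z\psi'-(\sigma_k/\sigma_0-1)(z\psi'+\psi'')=o\big(1-s_k+|\sigma_k-\sigma_0|\big).$$
So $z\psi'$ and $\psi''$ are linearly dependent. Since $\psi'(0)>0$, it follows that $\psi'(z)=\psi'(0)e^{Az^2/2}$ for a real $A$.

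For real $z$, $\psi'(z)=\int\phi(y-z)\,dg(\sigma_0y)$. The positive measure $e^{-y^2/2}dg(\sigma_0y)$ therefore has a Laplace transform proportional to $e^{(1+A)z^2/2}$. It has no atoms, so it is a multiple of a nondegenerate centered normal law. Thus $dg(y)$ is proportional to $e^{By^2}dy$ for some $B$. The growth condition forces $B\le0$, so $g$ is linear or probit. This contradicts (g) and proves (5.14).

**Step 3. A null and an alternative with the same response rule.** Take $\Delta$ from (A), (B) or (C) in Section 5.4, and put $s=(q_0/q_1)^{1/2}$. By (5.9), $1-s\asymp\Delta(\varphi)$. After multiplying $\Delta$ by a small constant, we may assume that $s\ge\max(s_0,1/2)$ and $\operatorname{TV}(\Pi_0,\Pi_1)\le1/4$. Let $\varepsilon\sim N(0,1)$ and $a_0=E[Zg(\sigma_0Z)]\in(0,1]$.

For $u=1$, take the null model $Y=g(\sigma_0Z_1)+\varepsilon$. It has $|c|^2\le Q=a_0^2$, so it belongs to $\mathcal G$.

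For $u=0$, first let $\zeta$ be an independent standard normal variable, and put
$$Y=g\big(\sigma_0\{sZ_0+\sqrt{1-s^2}\,\zeta\}\big)+\varepsilon.\tag{5.15}$$
By (5.10), the variable in braces has, given $W$, the law
$$N\big(v^{0\top}W/\sqrt{q_1},\ 1-\varsigma^2/q_1\big).$$
This is the same function of the first observed coordinate as the conditional law of $Z_1$ under $u=1$. So the two mixtures, with responses included, are within $1/4$ in total variation.

Under (5.15), $E(YZ_0)=sa_0$ and $E(Ye^{ixZ_0})=e^{-x^2/2}\psi_{\sigma_0}(isx)$. By (5.14), the right side of (5.13), with $Z=Z_0$, is at least $c_0\Delta(\varphi)$.

**Step 4. Restoring an independent error.** Model (5.15) has a smooth link, but its regression error depends on $X$. To obtain a model of the form (1.1), replace $\zeta$ by
$$\zeta_k=\Phi^{-1}\big(\operatorname{frac}(kZ_0)\big),$$
where frac denotes the fractional part. Keep $p$ and the sample sizes fixed, and let $k\to\infty$.

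Since $\Omega$ is positive definite, $Z_0$ has a density given $W$. By the Riemann–Lebesgue lemma, the conditional law of $(Z_0,\zeta_k)$ given $W$ converges weakly to that of $(Z_0,\zeta)$. Because $\varepsilon$ is normal, the conditional densities of $Y$ converge pointwise. By Scheffé's theorem, the law of the whole sample converges in total variation. The distance does not depend on the rotation $O$.

The density of $\operatorname{frac}(kZ_0)$ is at most 2. So the growth condition bounds every moment of $Y$ uniformly in $k$. Hence $EY^4$, $E(YZ_0)$ and the right side of (5.13) converge to their values under (5.15).

For large $k$ we therefore have a single-index model in $\mathcal G$, with $Z=Z_0$ and $\operatorname{dist}\ge c_0\Delta(\varphi)$. Its mixture over $O$ is within $1/3$ of the null mixture in total variation. The two error probabilities of any test then sum to at least $2/3$. Thus
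$$\mathcal S_p^{\rm all}\ge\mathcal S_p^{\rm link}\ge c_0\Delta(\varphi).$$
The values of $\Delta(\varphi)$ in (A), (B) and (C) give all the lower bounds. $\square$

### 5.6 Proof of Remark 3.3

Replace $\mathcal I$ by $[0,\tau']$, where $\tau'\in(0,1)$ is a constant with $1+\tau'\le\kappa$ and $|h|\tau'\le\nu/2$. Multiply both matrices in (5.4) by $1/\kappa$. Then ($\Sigma$) holds, and $0\prec\Omega\preceq\nu\Sigma$ for large $p$, because now $ht_k\le0\le t_k$.

After rescaling the rows, $\Lambda_k\succeq I/4$. So Proposition 5.1 holds with $\tau'$ in place of $\tau$, and (5.9) changes only by constant factors.

The proof of Lemma 5.2(b) applies to the new interval. Its exponent $\omega'$ is the value at $-1$ of the harmonic function that equals 0 on $[0,\tau']$ and 1 on $|z|=R$. Since $R>1$, the point $-1$ is interior, and so $\omega'<1$. Choice (B) then gives the lower bound $c_0p^{-\omega'/2}$ in both problems. $\square$
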